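# Quasilinear Subspace-Valued Maps Are Linear Modulo Two of Their Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A general representer theorem locates a solution of a regularization problem in a sum of subspaces $S(w_i)$, one for each data point, where $S$ is a *quasilinear* subspace-valued map. In the familiar examples $S(v)$ is spanned by the images of $v$ under fixed linear operators, but the axioms admit other maps too. We ask how many values of $S$ must be factored out before such operators appear. The answer is *two*, in every dimension. Suppose that $S$ is measurable and has values of dimension at most $r$. Then, modulo two generic values, it is contained everywhere in the span of $r$ bounded operators, and it equals that span generically. For the regular maps that govern representer theorems, the operators span a unital algebra. Neither the number of values nor the number of operators can be reduced.

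## 1. Introduction

Many learning methods select a model $w$ in a Hilbert space $\mathcal H$ by solving

$$\min\{f(\langle w,w_1\rangle,\dots,\langle w,w_m\rangle)+\gamma\,\Omega(w):w\in\mathcal H\}.\tag{1}$$

*Representer theorems* make this problem tractable by confining a solution to a small subspace determined by the data $w_i$. For Hilbertian penalties this subspace is the span of the data (Kimeldorf & Wahba, 1970; Schölkopf et al., 2001). For the matrix penalties of multitask learning it is generated by the columns of the data matrices (Argyriou et al., 2009).

Argyriou & Dinuzzo (2014) brought such results into one framework. They attach a subspace $S(v)$ to each vector and find a solution in $\sum_iS(w_i)$, provided that $S$ is *regular quasilinear* and $\Omega$ is *orthomonotone* with respect to it. Later work treats infinite dimensional values (Diwale & Jones, 2018) and Banach spaces (Schlegel, 2018). All the maps exhibited by Argyriou & Dinuzzo have the form

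$$S(v)=\operatorname{span}\{T_1v,\dots,T_kv\}\tag{2}$$

with linear operators $T_j$, and they leave a finer description of regular quasilinear maps open.

The axioms do not force the form (2), even for smooth maps. In a learning problem, however, adding a few values of $S$ to the search space costs no more than adding a few unlabeled points. This suggests a question: *how many of its values must be factored out before a quasilinear map takes the form (2)?*

In this paper we show that two values suffice. Let $S$ be measurable, with $\dim S(v)\le r$, and let $U=S(x)+S(y)$ for a generic pair $x,y$. We construct bounded operators $T_1,\dots,T_r$ such that

$$S(v)+U\subseteq U\oplus\operatorname{span}\{T_1v,\dots,T_rv\}\qquad\text{for all }v,\tag{3}$$

with equality for generic $v$. If $S$ is regular, the operators span a unital algebra on $U^\perp$. Thus every representer theorem given by a measurable $r$-regular map is one for an algebra of dimension at most $r$, up to a semiparametric term of dimension at most $2r$.

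The closest earlier results come from geometry and combinatorics. The case $r=1$ belongs to the fundamental theorem of projective geometry (Faure & Frölicher, 1994). Maps whose values partition the space are studied in the theory of spreads (André, 1954; Segre, 1964). If $S$ is already known to have the form (2), the lemma of Flanders (1962) reduces the number of operators to $r$ modulo one value.

Over prime fields, quasilinear maps are equivalent to the *transverse sets* of the bilinear Bogolyubov theorem (Bienvenu & Lê, 2019; Gowers & Milićević, 2020), and these need not be bilinear (Bienvenu et al., 2020). In that setting Milićević (2023) proves a form of (3) with $O(r)$ operators and $\dim U=O(r^2)$, for $v$ in a subspace of codimension $O(r^3)$. Over the reals we obtain the optimal bounds $r$ and $2r$, with no restriction on $v$.

Milićević's argument takes repeated quotients and restrictions until most values are independent. Ours needs no independence. We enlarge $S$ without changing its generic pairwise sums, prove that the enlargement is automatically Hölder continuous, and recover it, modulo $U$, from one derivative. Two classical devices are adapted along the way: a doubling estimate in the spirit of Gleason (1952), and the dyadic limit from the stability theory of additive maps (Hyers, 1941; Gajda, 1991).

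## 2. Mathematical Preliminaries

This section fixes the notation and develops the local analysis used in Section 3.

### 2.1. Notational conventions

Let $\mathcal H,\mathcal G$ be separable real Hilbert spaces, of finite or infinite dimension. We write $\mathcal V(\mathcal G)$ for the set of finite dimensional subspaces of $\mathcal G$ and $P_M$ for the orthogonal projection onto $M$. The distance $\|P_M-P_{M'}\|$ makes $\mathcal V(\mathcal G)$ a separable metric space. For a linear space $\mathcal T$ of operators we put $\mathcal Tv=\{Tv:T\in\mathcal T\}$. The pseudoinverse of $A$ is $A^+$.

We use three standard facts, in which $P,Q$ are orthogonal projections of finite rank.

- **(F1)** If $\|P-Q\|<1$, then $P$ and $Q$ have equal rank and $\|P-Q\|=\|(I-P)Q\|$.
- **(F2)** The range of $P+Q$ is $\operatorname{ran}P+\operatorname{ran}Q$. With $G=(P+Q)^+$, each $w$ in this range satisfies $w=PGw+QGw$.
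- **(F3)** Rank is lower semicontinuous. On positive semidefinite operators of a fixed finite rank, $A\mapsto A^+$ is locally Lipschitz (Wedin, 1973), and hence so is the range projection $AA^+$.

A property holds for *generic* points if it holds on a comeager set. Countable intersections of comeager sets are comeager, and therefore dense. By the Kuratowski–Ulam theorem, a generic section of a comeager subset of $\mathcal H\times\mathcal H$ is comeager (Kechris, 1995, Theorem 8.41).

*Measurable* means Baire measurable, which includes all Borel maps. A measurable map into a separable metric space has a continuous restriction to some comeager set (Kechris, 1995, Theorem 8.38). Sums and intersections of subspaces are Borel operations: with $A=(P_M+P_{M'})/2$, their projections are the norm limits of $I-(I-A)^n$ and $A^n$ respectively.

### 2.2. Quasilinear Maps and Their Saturation

The following notions are those of Argyriou & Dinuzzo (2014), except that we allow a separate target space.

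**Definition 2.1.** *A map $S:\mathcal H\to\mathcal V(\mathcal G)$ is* quasilinear *if*

$$S(\alpha x+\beta y)\subseteq\alpha S(x)+\beta S(y)\qquad\text{for all }x,y\in\mathcal H,\ \alpha,\beta\in\mathbb R.$$

*It has* rank at most $r$ *if $\dim S(x)\le r$ for all $x$. It is* $r$-regular *if, in addition, $\mathcal G=\mathcal H$, $x\in S(x)$, and $S(g)\subseteq S(x)$ for all $x$ and all $g\in S(x)$.*

Quasilinearity implies that $S(0)=\{0\}$, that $S(\alpha x)=S(x)$ for $\alpha\ne0$, and that

$$\Sigma(x,y):=S(x)+S(y)$$

depends only on $\operatorname{span}\{x,y\}$.

For the rest of this section, $S$ is measurable and quasilinear, of rank at most $r$. Its individual values can be very irregular, so we first replace them by subspaces determined by $\Sigma$.

**Lemma 2.1 (Saturation).** *There is a measurable map $R:\mathcal H\to\mathcal V(\mathcal G)$ such that:*

1. *$S(x)\subseteq R(x)$ and $\dim R(x)\le2r$ for every $x$;*
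2. *$R(x)\subseteq\Sigma(x,y)$ for generic $(x,y)$;*
3. *for generic $x$, we have $\bigcap_{y\in Y}\Sigma(x,y)\subseteq R(x)$ for every comeager set $Y$.*

*Proof.* Let $E\subseteq\mathcal H\times\mathcal H$ be a comeager set on which $\Sigma$ is continuous. By Kuratowski–Ulam, there is a dense sequence $(y_n)$ such that every set $\{x:(x,y_n)\in E\}$ is comeager. Define

$$R(x)=\bigcap_n\Sigma(x,y_n).$$

The partial intersections stabilize at each $x$, so $R$ is measurable. Part 1 is immediate.

For generic $x$, the section $E_x=\{y:(x,y)\in E\}$ is comeager and contains every $y_n$. For any vector $w$, the set $\{y\in E_x:w\in\Sigma(x,y)\}$ is closed in $E_x$. It therefore equals $E_x$ as soon as it contains a dense set. Applying this to the dense set $\{y_n\}$ gives part 2, and applying it to $Y\cap E_x$ gives part 3. □

**Definition 2.2.** *A* version *of $R$ is a continuous map $P$ from a comeager set $D\subseteq\mathcal H$ to the orthogonal projections of rank at most $2r$, such that $P(u)=P_{R(u)}$ for generic $u$. Given a version, write*

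$$\bar R(u)=\operatorname{ran}P(u),\qquad U(u,v)=\bar R(u)+\bar R(v),\qquad G(u,v)=(P(u)+P(v))^+,$$

*and let $\mathcal D=\{(x,y):x,y,x+y\in D\}$. A pair $(x,y)\in\mathcal D$ is* exact *if*

$$S(u)\subseteq\bar R(u)\subseteq\Sigma(x,y)\qquad\text{for }u=x,\ y,\ x+y.$$

*It is* stable *if the dimensions of the three subspaces*

$$U(x,y),\qquad U(x,x+y),\qquad U(y,x+y)\tag{4}$$

*are constant on a neighborhood of $(x,y)$ in $\mathcal D$.*

A version exists because $R$ is measurable. Exactness and stability are both symmetric in $x$ and $y$.

**Lemma 2.2.** *For any version, a generic pair is exact and stable. The stable pairs form an open subset of $\mathcal D$, on which the subspaces (4) are continuous and coincide. At every exact pair they equal $\Sigma(x,y)$.*

*Proof.* Generic exactness follows from Lemma 2.1, applied to $(x,y)$, $(y,x)$ and $(x+y,y)$. At an exact pair, each subspace in (4) equals $\Sigma(x,y)$, since any two of $x,y,x+y$ have the same span.

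The three dimensions are bounded, integer valued and lower semicontinuous on $\mathcal D$. Such a function attains its maximum over any nonempty open set on an open subset. Hence the stable pairs are open and dense in the comeager set $\mathcal D$. On them, the subspaces (4) are continuous by (F3). They coincide because they do so on the dense set of exact pairs. □

### 2.3. Local Behavior at a Stable Pair

Fix a version and a stable pair $(x,y)$. Put

$$z=x+y,\qquad N=I-P_{U(x,y)},\qquad\Delta(h)=NP(x+h).$$

Then $NP(x)=NP(y)=NP(z)=0$. Call $h$ *admissible* if $x+h$, $y-h$ and $z+h$ lie in $D$. Let

$$\omega(t)=\sup\{\|P(u')-P(u)\|:u\in\{x,y,z\},\ u'\in D,\ \|u'-u\|\le t\},$$

so that $\omega(t)\to0$ as $t\to0$.

The next lemma says that $\Delta$ is almost additive. The errors are factors on the right, which will allow us to preserve ranges exactly.

**Lemma 2.3.** *There is a constant $C$ such that, whenever $h,k$ are sufficiently small and $h,k,h+k$ are admissible,*

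$$\Delta(h+k)=\Delta(h)(I+E_1)+\Delta(k)(I+E_2).\tag{5}$$

*The operators $E_1,E_2$ depend continuously on $(h,k)$ and have norm at most $C\omega(\|h\|+\|k\|)$.*

*Proof.* The pairs $(x+h,y)$, $(x+k,y-k)$ and $(x+h+k,y-k)$ are stable. Lemma 2.2 gives, respectively,

$$\bar R(z+h)\subseteq U(x+h,y),\quad \bar R(y-k)\subseteq U(x+k,z),\quad \bar R(x+h+k)\subseteq U(z+h,y-k).$$

Apply (F2) to each inclusion and multiply by $N$:

$$\begin{aligned}
NP(z+h)&=\Delta(h)\,G(x+h,y)P(z+h),\\
NP(y-k)&=\Delta(k)\,G(x+k,z)P(y-k),\\
\Delta(h+k)&=\big(NP(z+h)+NP(y-k)\big)\,G(z+h,y-k)P(x+h+k).
\end{aligned}$$

Thus $\Delta(h+k)=\Delta(h)A(h,k)+\Delta(k)B(h,k)$, where

$$\begin{aligned}
A(h,k)&=G(x+h,y)P(z+h)G(z+h,y-k)P(x+h+k),\\
B(h,k)&=G(x+k,z)P(y-k)G(z+h,y-k)P(x+h+k).
\end{aligned}$$

Zero is admissible and $\Delta(0)=0$. Taking $k=0$, and then $h=0$, gives $\Delta(h)=\Delta(h)A(h,0)$ and $\Delta(k)=\Delta(k)B(0,k)$. So (5) holds with

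$$E_1=A(h,k)-A(h,0),\qquad E_2=B(h,k)-B(0,k).$$

By stability, every pseudoinverse above is taken at constant rank. The continuity and the norm bounds therefore follow from (F3). □

We apply (5) twice. The first application improves the regularity of $P$.

**Lemma 2.4.** *There is a version of $R$ that is defined on a dense open set and is locally Hölder continuous with exponent $1/2$.*

*Proof.* Start from a version with $P=P_R$ throughout $D$. For generic $x$, the set $Y$ of those $y$ for which $(x,y)$ is exact and stable is comeager. Lemmas 2.1 and 2.2 then give $\bigcap_{y\in Y}U(x,y)=R(x)$. These subspaces are finite dimensional, so there are $y_1,\dots,y_p\in Y$ with $\bigcap_jU(x,y_j)=R(x)$.

Let $N_j=I-P_{U(x,y_j)}$. The positive semidefinite operator $\sum_jN_j$ has kernel $R(x)$ and differs from $pI$ by an operator of finite rank. Hence, for some $c$,

$$\|(I-P(x))w\|\le c\max_j\|N_jw\|\qquad\text{for all }w\in\mathcal G.\tag{6}$$

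Put $d(h)=\|P(x+h)-P(x)\|$, so that $\|N_jP(x+h)\|\le d(h)$. Consider those $h$ for which every $2^nh$, $n\in\mathbb Z$, is admissible for all the pairs $(x,y_j)$. They form a comeager set. Apply (5) with $k=h$ to each pair and use (6). This yields $\delta>0$ such that, for these $h$ with $\|h\|\le\delta$, we have $d(h)<1$ and

$$\big\|(I-P(x))\big(P(x+2h)-2P(x+h)\big)\big\|\le\tfrac12d(h).$$

By (F1), it follows that $d(2h)\ge\frac32d(h)$. For $0<\|h\|\le\delta$, choose $n$ with $2^{n-1}\|h\|\le\delta<2^n\|h\|$. Since $d\le1$ and $3/2>\sqrt2$,

$$d(h)\le(2/3)^n\le(\|h\|/\delta)^{1/2}.$$

The final bound is trivial for $\|h\|>\delta$, and it extends by continuity to all $h$ with $x+h\in D$.

We have shown that the sets

$$F_n=\{u\in D:\|P(u')-P(u)\|\le n\|u'-u\|^{1/2}\text{ for all }u'\in D\}$$

have a comeager union. By Baire's theorem, $O=\bigcup_n\operatorname{int}\overline{F_n}$ is dense. Each $F_n$ is closed in $D$, so $P$ is Hölder continuous on $D\cap\operatorname{int}\overline{F_n}$ and extends uniquely to $\operatorname{int}\overline{F_n}$. The extensions agree on overlaps, and their values are projections of rank at most $2r$. They define the required version on $O$. □

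From now on we use this version. The stable pairs then form an open subset of $\mathcal H\times\mathcal H$, all small vectors are admissible, and $\omega(t)=O(t^{1/2})$. The second application of (5) produces a linear map.

**Lemma 2.5.** *At every stable pair, the limit*

$$L(h)=\lim_{n\to\infty}2^n\Delta(2^{-n}h)$$

*exists in operator norm for all $h\in\mathcal H$. The map $L$ is linear and bounded, and $L(h)=NL(h)P(x)$. For $h$ in an open ball about zero,*

$$\Delta(h)=L(h)M(h),\tag{7}$$

*where $M(h)$ is an invertible operator on $\mathcal G$ that depends continuously on $h$.*

*Proof.* With $k=h$, equation (5) reads $\Delta(2h)=2\Delta(h)(I+E(h))$, where $E$ is continuous and $\|E(h)\|=O(\|h\|^{1/2})$. Iteration gives

$$\Delta(h)=2^n\Delta(2^{-n}h)M_n(h),\qquad M_n(h)=\big(I+E(2^{-n}h)\big)\cdots\big(I+E(h/2)\big).$$

The bounds on $\|E(2^{-j}h)\|$ form a geometric series with sum $O(\|h\|^{1/2})$. On a small ball, therefore, $\|M_n-I\|\le1/2$ and $M_n$ converges uniformly to a continuous invertible $M$. This proves (7) and the existence of $L(h)$ on the ball. Existence for all $h$ follows by dyadic rescaling.

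Apply (5) to $2^{-n}h$ and $2^{-n}k$, multiply by $2^n$ and pass to the limit. We obtain $L(h+k)=L(h)+L(k)$. By (7), $L$ is bounded on a ball, so it is continuous and linear. The remaining identity is the rescaled limit of $\Delta(h)=N\Delta(h)P(x+h)$. □

## 3. Characterization of Quasilinear Maps

We can now state the main result. Its first part concerns all quasilinear maps, and its second part the regular ones.

**Theorem 3.1.** *Let $S:\mathcal H\to\mathcal V(\mathcal G)$ be measurable and quasilinear, of rank at most $r$. For a generic pair $(x,y)$, with $U=S(x)+S(y)$, there is a linear space $\mathcal T$ of bounded operators $\mathcal H\to U^\perp$ such that $\dim\mathcal T\le r$ and the following hold.*

1. *For every $v\in\mathcal H$,*
$$S(v)+U\subseteq U\oplus\mathcal Tv.\tag{8}$$
*Equality holds for generic $v$. If $S$ is continuous at $x$, equality holds for every $v$.*
2. *If $S$ is $r$-regular, then every operator in $\mathcal T$ vanishes on $U$, and $\mathcal T$ is an algebra under composition, with unit $I-P_U$.*

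*Proof.* Call $u$ *typical* if $(u',u)$ is exact for generic $u'$. A generic point is typical, by Kuratowski–Ulam, and a typical point satisfies $S(u)\subseteq\bar R(u)$. Let $D_S$ be a comeager set on which the restriction of $S$ is continuous.

Choose $(x,y)$ so that $x$, $y$ and $z=x+y$ are typical and lie in $D_S$, and so that any two of them form an exact stable pair. These conditions hold generically. We then have $U=U(x,y)$. With $L$ as in Lemma 2.5, define

$$T_av=L(v)a,\qquad\mathcal T=\{T_a:a\in\mathcal G\}.$$

By (7), the operators $\Delta(h)$ and $L(h)$ have the same range for small $h$. Consequently

$$\bar R(x+h)+U=U\oplus\mathcal Th\qquad\text{for all small }h.\tag{9}$$

The dimension bound and the first part take three steps.

*Step 1: the number of operators.* We claim that

$$\mathcal T=\{T_a:a\in S(x)\}.\tag{10}$$

Since $T_a=T_{P(x)a}$, it suffices to consider $a\in\bar R(x)$. By exactness, $a=a_1+a_2$ with $a_1\in S(x)$ and $a_2\in S(y)$. Then $a_2\in\bar R(x)\cap\bar R(y)$, so $G(x,y)a_2=a_2/2$. For small $h$, (F2) gives

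$$0=Na_2=N\big(P(x+h)+P(y)\big)G(x+h,y)a_2=\Delta(h)G(x+h,y)a_2.$$

Substitute $h=2^{-n}v$, multiply by $2^n$ and let $n\to\infty$. We get $L(v)a_2=0$ for every $v$. This proves (10), and hence $\dim\mathcal T\le r$.

*Step 2: inclusion at every point.* Fix any small $h$, so that $(x+h,y)$ is stable. For generic $y'$ near $y$,

$$S(x+h)\subseteq S(x+h+y')+S(y')\subseteq\bar R(x+h+y')+\bar R(y')=U(x+h,y').$$

Letting $y'\to y$ gives

$$S(x+h)\subseteq U(x+h,y).\tag{11}$$

Therefore $S(h)\subseteq S(x+h)+S(x)\subseteq\bar R(x+h)+U$. By (9), this proves (8) for small vectors. Both sides of (8) are invariant under nonzero rescaling of $v$, so it holds everywhere.

*Step 3: equality.* Suppose that $h$ is small and $U(x+h,y)=\Sigma(x+h,y)$. Then $\bar R(x+h)\subseteq S(h)+U$, so (9) gives equality in (8) at $h$. Because $y$ is typical, this applies to generic small $h$. Rescaling gives equality for generic $v$.

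If $S$ is continuous at $x$, lower semicontinuity of rank shows that, for all small $h$,

$$\dim\Sigma(x+h,y)\ge\dim U=\dim U(x+h,y).$$

Together with (11), this gives $\Sigma(x+h,y)=U(x+h,y)$. Hence equality holds in (8) for every $v$.

For the second part, assume that $S$ is $r$-regular.

*Step 4: the kernel and the unit.* We first note that

$$\bar R(x+g)\subseteq U(x,u)\tag{12}$$

whenever $u$ is typical, $g\in S(u)$, and the pairs $(x,u)$ and $(x+g,u)$ are stable. Indeed, $S(g)\subseteq S(u)$ implies $\Sigma(x'+g,u)\subseteq\Sigma(x',u)$ for all $x'$. For generic $x'$ both of these pairs are exact, so $U(x'+g,u)\subseteq U(x',u)$. Now let $x'\to x$.

Apply (12) with $u=y$ and with $u=z$. It shows that $\Delta(g)=0$, and hence $L(g)=0$, for small $g$ in $S(y)$ or $S(z)$. These two subspaces span $U$. Thus $L$, and every operator in $\mathcal T$, vanishes on $U$.

Next, $u\in\bar R(u)$ for generic $u$, and by continuity throughout the domain of $P$. Since $x\in U$, we have $\Delta(h)(x+h)=Nh$ for small $h$. The rescaled limit of this identity is $L(v)x=Nv$. So $N\in\mathcal T$, and $NT=TN=T$ for all $T\in\mathcal T$.

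*Step 5: products.* Let $\Delta',L',\mathcal T'$ be the objects obtained by interchanging $x$ and $y$. The preceding steps apply to them, with the same $U$ and $N$.

Fix $a\in S(y)$ so small that $(x+a,y)$ is stable and $a$ lies in the ball where (7) holds. For generic $v$, all the points $y_n=y+2^{-n}v$ are typical and lie in $D_S$. Then $g_n:=P_{S(y_n)}a$ converges to $a$.

For large $n$, (12) gives $\bar R(x+g_n)\subseteq U(x,y_n)$. By (F2) and (7),

$$L(g_n)=\Delta'(2^{-n}v)K_n,\qquad K_n=G(x,y_n)P(x+g_n)M(g_n)^{-1}.$$

The operators $K_n$ converge to $K=G(x,y)P(x+a)M(a)^{-1}$, which does not depend on $v$. On the other hand, $L$ vanishes on $U$ and $g_n\in\bar R(y_n)$, so

$$L(g_n)=L(Ng_n)=L\big(\Delta'(2^{-n}v)g_n\big).$$

Equate the two expressions, multiply by $2^n$ and pass to the limit:

$$L\big(L'(v)a\big)=L'(v)K.$$

By continuity this holds for all $v$. Evaluating at $b\in\mathcal G$ gives $T_bT'_a=T'_{Kb}$. By (10) for $\mathcal T'$, every element of $\mathcal T'$ is a multiple of some $T'_a$ with $a\in S(y)$ small. Hence $\mathcal T\mathcal T'\subseteq\mathcal T'$.

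Since $N\in\mathcal T'$, it follows that $\mathcal T\subseteq\mathcal T'$. By symmetry the two spaces are equal, and so $\mathcal T\mathcal T\subseteq\mathcal T$. □

### 3.1. Consequences for Representer Theorems

A penalty $\Omega$ is *orthomonotone* with respect to $S$ if $\Omega(v+p)\ge\Omega(v)$ whenever $p\perp S(v)$. Theorem 3.1, part 1, of Argyriou & Dinuzzo (2014) states the following. If $S$ is $r$-regular, $\Omega$ is orthomonotone with respect to $S$, $\gamma>0$ and (1) has a solution, then (1) has a solution in $\sum_iS(w_i)$. We can now make this representation explicit.

**Corollary 3.1.** *Let $S$ be measurable and $r$-regular. Take $x,y,U,\mathcal T$ as in Theorem 3.1, and let $T_1,\dots,T_r$ span $\mathcal T$.*

1. *The map $\hat S$ given by $\hat S(0)=\{0\}$ and $\hat S(v)=U\oplus\mathcal Tv$ for $v\neq0$ is $3r$-regular. Every penalty orthomonotone with respect to $S$ is orthomonotone with respect to $\hat S$.*
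2. *For every such penalty, every $\gamma>0$ and all data, if (1) has a solution, then it has one of the form*
$$\hat w=u+\sum_{i=1}^m\sum_{j=1}^rc_{ij}T_jw_i,\qquad u\in U,\ c_{ij}\in\mathbb R.$$
3. *If $w_1=x$, $w_2=y$ and the remaining data are generic, then*
$$\sum_{i=1}^mS(w_i)=U\oplus\sum_{i=3}^m\mathcal Tw_i.$$

*Proof.* The map $\hat S$ is quasilinear, and $\hat S(v)$ contains $v=P_Uv+Nv$. If $g=u+Tv$ with $u\in U$ and $T\in\mathcal T$, then $\mathcal Tg=\mathcal TTv\subseteq\mathcal Tv$. So $\hat S$ is $3r$-regular. The rest of parts 1 and 2 follows from $S\subseteq\hat S$ and the theorem just quoted. Part 3 follows from generic equality in (8). □

The subspace and the operators do not depend on the penalty, which need not be convex or continuous. Part 3 shows that the description is exact: for generic data, only the first two points can contribute nonlinearly.

### 3.2. Sets with Linear Rows and Columns

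Passing to orthogonal complements, as in Milićević (2023), gives a real counterpart of the structure theorem for transverse sets.

**Corollary 3.2.** *Let $A\subseteq\mathcal H\times\mathcal G$ be a Borel set. Suppose that every row $\{v:(v,w)\in A\}$ is a linear subspace, and that every column $A_v=\{w:(v,w)\in A\}$ is a closed subspace of codimension at most $r$. Then there are a closed subspace $W\subseteq\mathcal G$ of codimension at most $2r$ and bounded bilinear forms $\beta_1,\dots,\beta_r$ such that*

$$\{(v,w)\in\mathcal H\times W:\beta_1(v,w)=\dots=\beta_r(v,w)=0\}\subseteq A.$$

*Proof.* The row condition makes $S(v)=A_v^\perp$ quasilinear. For each $w$ and $t$, the set $\{v:\operatorname{dist}(w,A_v)<t\}$ is a projection of a Borel set, so it has the Baire property. We have $\operatorname{dist}(w,A_v)=\|P_{S(v)}w\|$, and the functions $M\mapsto\|P_Mw\|$ generate the Borel sets of $\mathcal V(\mathcal G)$. Hence $S$ is measurable. Apply (8), with $W=U^\perp$ and $\beta_j(v,w)=\langle T_jv,w\rangle$. □

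## 4. Examples of Quasilinear Maps

We first illustrate the theorem in a familiar case. We then show that the quotient is needed, that the bounds are optimal, and that measurability cannot be omitted. A *linear selection* of $S$ is a linear operator $T$ with $Tv\in S(v)$ for all $v$. Every map of the form (2) is spanned by its linear selections.

**Example 4.1 (Multitask learning).** On $d\times n$ matrices, let $S(V)=\{VC:C\in\mathbb R^{n\times n}\}$. Then $U=S(X)+S(Y)$ consists of the matrices whose columns lie in the joint column space of $X$ and $Y$. If $Q$ projects onto the orthogonal complement of that column space, the conclusions of Theorem 3.1 hold with $\mathcal T=\{V\mapsto QVC\}$.

**Example 4.2 (Octonionic lines).** This is a classical spread. Let $\mathbb O$ denote the octonions. The subspaces $\{(u,cu):u\in\mathbb O\}$, for $c\in\mathbb O$, together with $\{0\}\times\mathbb O$, are pairwise complementary and cover $\mathbb O^2$. Assigning to each nonzero vector the subspace that contains it defines an $8$-regular map.

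A linear selection preserves the two axes and the diagonal, so it has the form $B\oplus B$. Preserving the other subspaces requires $B(cu)=cB(u)$. Thus $B(u)=ub$, where $b=B(1)$ satisfies $(cu)b=c(ub)$ for all $c,u$. This forces $b$ to be real. The only linear selections are therefore scalars, and the map is not of the form (2).

In that example two values already fill the space. The next one shows that (2) can fail even when the values are arbitrarily small relative to the space.

**Example 4.3 (Centered quartics).** Let $n\ge2$, and let $\mathcal G$ be the space of homogeneous quartic polynomials on $\mathbb R^n$ with mean zero on the unit sphere. Write $\ell_v=\langle v,\cdot\rangle$, and let $S(v)$ consist of the multiples of $\ell_v$ in $\mathcal G$. This map is smooth away from zero. Its values have dimension $r=\binom{n+2}{3}-1$, and $\dim\mathcal G/r\to\infty$ with $n$.

To check quasilinearity, take nonzero $x,y$ and $p=(\ell_x+\ell_y)q\in\mathcal G$, and write

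$$p=(\ell_xq-c\,\ell_x^2\ell_y^2)+(\ell_yq+c\,\ell_x^2\ell_y^2).$$

Since $\ell_x^2\ell_y^2$ has positive mean, some $c$ makes the first term have mean zero. The second then has mean zero too.

Now let $Tv=\ell_vq_v$ be a linear selection. For independent $x,y$, linearity shows that $q_x-q_y$ is divisible by $\ell_x+t\ell_y$ for every $t\ne0$. Hence $q_v=q$ is independent of $v$. The cubic $q$ must be orthogonal on the sphere to all linear forms, which imposes $n$ independent conditions. So the linear selections span only a subspace of codimension $n-1$ in each nonzero value of $S$.

**Example 4.4 (Optimality of the bounds).** As in the examples of Bienvenu et al. (2020), we use the fact that pairwise complementary values can be assigned freely. Let $\theta$ be a Borel injection from the projective space of $\ell_2$ into $\mathbb R$. Define $J(0)=\{0\}$ and

$$J(v)=\{(a,\theta([v])a):a\in\mathbb R^r\}\subseteq\mathbb R^{2r}\qquad(v\neq0).$$

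Independent vectors have complementary values, so $J$ is quasilinear of rank $r$. Suppose that $J(v)\subseteq U+\mathcal Tv$ for all $v$, where $\mathcal T$ is *any* finite dimensional space of linear maps. The common kernel of $\mathcal T$ contains two independent vectors, which forces $U=\mathbb R^{2r}$. Thus the bound $\dim U\le2r$ is optimal, and one value does not suffice.

One value does not suffice for regular maps either. Take $J$ of rank $r-1$ and define an $r$-regular map on $\ell_2\oplus\mathbb R^{2r-2}$ by

$$S(v,w)=\operatorname{span}\{(v,w)\}+\big(\{0\}\times J(v)\big).$$

Restricting to $w=0$ and projecting onto the second factor, the same argument gives $\dim U\ge2r-2$. This exceeds $r$ when $r\ge3$.

Finally, on a direct sum of $r$ copies of $\ell_2$, let $S(v)$ be spanned by the $r$ block components of $v$. This map is $r$-regular, and for every $m$ it has $m$ values spanning dimension $rm$. An inclusion (8) with finite dimensional $U$ therefore requires $\dim\mathcal T\ge r$.

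**Example 4.5 (A nonmeasurable map).** The axiom of choice provides a nonzero derivation $\partial$ of the field $\mathbb R$. Apply it coordinatewise on $\mathbb R^n$. By the Leibniz rule, $S(v)=\operatorname{span}\{v,\partial v\}$ is quasilinear of rank at most two.

Suppose that $S(v)\subseteq U+\mathcal Tv$ for all $v$. The right side is continuous in $v$ near any point where its dimension is maximal. The graph of $\partial$ is dense, because $\partial$ is additive and discontinuous. So the right side equals $\mathbb R^n$ at such a point, and $\dim U+\dim\mathcal T\ge n$. The conclusion of Theorem 3.1 fails for $n\ge7$.

## 5. Conclusion

We have shown that a measurable quasilinear map becomes linear, in the sense of Theorem 3.1, once two generic values are factored out. For regular maps the resulting operators form a unital algebra of dimension at most $r$. The bounds are optimal for quasilinear maps and do not depend on the ambient dimension. The operator construction of Argyriou & Dinuzzo therefore accounts for all measurable maps in their framework, at the cost of two additional data points.

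Two questions remain open. Example 4.5 suggests that the theorem may hold without measurability if linear operators are replaced by additive maps. Our proof also relies on limits and gives no statement over finite fields, where it would be interesting to know whether two values suffice once the characteristic is large relative to $r$.
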